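# Sharp Minimax Rates in Dimension, Width and Depth for Kolmogorov-Arnold Networks in Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov-Arnold Networks (KANs) describe a conditional log-hazard through sums and compositions of univariate functions of smoothness $r$. For right-censored data, a B-spline KAN likelihood estimator is known to converge at the Hellinger rate $n^{-r/(2r+1)}\sqrt{\log n}$, with a constant that depends on the covariate dimension and the architecture. We remove the logarithm and determine the optimal dependence. After linear constraints are added to the spline coefficients and the output is clipped, the estimator has squared Hellinger risk of order at most $\min\{1,Vn^{-2r/(2r+1)}\}$. Here $V$ is an explicit function of the dimension $d$, the width $Q$, the depth and the edge norm. The bound holds for every sample size, covariate law and independent censoring law. It is minimax optimal over clipped KAN log-hazards whenever $Q\le 2^d$. The constants in both directions depend only on $r$ and on the bound for the log-hazard. The main tool is a random encoding under which the quantisation errors of a layer add in squares, even when the edges are only Lipschitz.

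## 1 Introduction

A clinical study often records many measurements per patient while observing the event of interest for only some patients. A hazard model for such data has to allow for interactions and still be estimable from the available sample. Its theory should therefore say how the required sample size grows with the number of covariates and the size of the model.

KANs [2] are natural candidates, because every unknown function in them is univariate. Boulitsakis Logothetis, Wood and Liò [1] proposed KAPLAN-HR, which fits a B-spline KAN to the log-hazard. Their main theorem gives the Hellinger rate $O_P(n^{-r/(2r+1)}\sqrt{\log n})$ when the truth is a KAN with $W^{r,\infty}$ edges. In uncensored regression, Horowitz and Mammen [3] had obtained $O_P(n^{-r/(2r+1)})$ for networks of this kind.

Both results fix the architecture, and their constants absorb its effect. Tracking those constants does not give the right answer. The proofs approximate each edge uniformly and add the errors. For a two-layer network with Lipschitz edges, this method leads to a squared risk bound of order $(dQ)^{4/3}n^{-2/3}$. We show that the correct order is $dQ\,n^{-2/3}$, so that the sample size needed for a given accuracy scales as $(dQ)^{3/2}$ instead of $(dQ)^2$.

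Our contributions are the following. (i) We prove a finite-sample bound for a constrained B-spline KAN likelihood estimator, with no logarithm and with explicit dependence on dimension, width, depth and edge norm. (ii) We prove a lower bound that matches it in all of these parameters and in $n$ simultaneously. (iii) We show that a penalised estimator attains the same bound without knowing the smoothness, width, depth or edge norm.

## 2 Preliminaries

We observe $n$ independent copies of $(X,Y,\Delta)$. The covariate $X\in[0,1]^d$ has law $P_X$. For an event time $T$ and a censoring time $C\in[0,1]$, we have $Y=\min\{T,C\}$ and $\Delta=\mathbb 1\{T\le C\}$. Put $\mathcal Z=[0,1]^{d+1}$.

**Hazard model.** A function $g:\mathcal Z\to\mathbb R$ specifies the hazard $e^{g(x,t)}$ and the survival function $S_g(t\mid x)=\exp(-\int_0^te^{g(x,u)}du)$. Up to a term free of $g$, the average log-likelihood is

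$$
\mathcal L_n(g)=\frac1n\sum_{i=1}^n\zeta_g(X_i,Y_i,\Delta_i),\qquad 
\zeta_g(X,Y,\Delta)=\Delta\,g(X,Y)-\int_0^Ye^{g(X,t)}dt .
$$

Fix $M_0\ge1$, and write $[u]=\max\{-M_0,\min\{u,M_0\}\}$ for clipping.

## 3 Methodology

A KAN of depth $D$ and width $Q$ has layer sizes $d_0=d+1$, $d_1=\dots=d_{D-1}=Q$ and $d_D=1$. We set $Q=1$ when $D=1$. From the input $z^{(0)}=(x,t)$ it computes

$$
z_j^{(\ell)}=\sum_{i=1}^{d_{\ell-1}}\varphi_{\ell,i,j}\big(z_i^{(\ell-1)}\big),\qquad \ell=1,\dots,D,
$$

and returns $z_1^{(D)}$. Fix $M\ge2$. If all edges are bounded by $M$, then the arguments of the edges in layer $\ell$ lie in $I_\ell$, where

$$
I_1=[0,1],\quad L_1=1,\qquad I_\ell=[-L_\ell,L_\ell],\quad L_\ell=Md_{\ell-2}\quad(\ell\ge2).
$$

Fix integers $m>r\ge1$ and $J\ge1$. Let $B_m$ be the cardinal B-spline of order $m$, supported on $[0,m]$, and let $h_\ell=|I_\ell|/J$. In layer $\ell$ we use the edges

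$$
\varphi(u)=\sum_{k=1-m}^{J-1}\theta_kB_m\Big(\frac{u-\min I_\ell}{h_\ell}-k\Big),
\qquad |\nabla^s\theta_k|\le Mh_\ell^s\quad(0\le s\le r). \tag{1}
$$

Here $\nabla\theta_k=\theta_k-\theta_{k-1}$, and each constraint is imposed wherever the difference is defined. The sieve $\mathcal G_J$ consists of the functions $[f]$, where $f$ is a KAN with edges (1). Our estimator maximises $\mathcal L_n$ over $\mathcal G_J$.

This changes the sieve of [1] in two ways. We bound differences of the coefficients as well as the coefficients themselves, in the spirit of P-splines [4]. We also enforce the bound on the output by clipping.

## 4 Theoretical Analysis

Let $\mathcal W_\ell$ be the set of $\varphi\in W^{r,\infty}(I_\ell)$ with $\max_{0\le s\le r}\|\varphi^{(s)}\|_\infty\le M$. Let $\mathcal K$ be the set of KANs whose edges in layer $\ell$ belong to $\mathcal W_\ell$. Define

$$
\mathcal F^\circ=\{f\in\mathcal K:\|f\|_\infty\le M_0\}\ \subseteq\ \mathcal F=\{[f]:f\in\mathcal K\}.
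$$

The class $\mathcal F^\circ$ is that of [1] with the edge domains made explicit. Other domains are covered by multiplying $M$ by a constant depending on $r$ (Lemma 2(iii)).

Layer $\ell$ has $E_\ell=d_{\ell-1}d_\ell$ edges, and we put $E=\sum_\ell E_\ell$. Let

$$
A_\ell=M^{D-\ell+1}\prod_{s=\ell+1}^Dd_s .
$$

Changing one edge of layer $\ell$ by $M\delta$ changes the output by at most $A_\ell\delta$. With $\beta=1/(2r+1)$, our rate is

$$
\rho_n=V\,n^{-2r/(2r+1)},\qquad V=\sum_{\ell=1}^DE_\ell\,(A_\ell L_\ell^{\,r})^{2\beta}. \tag{2}
$$

Thus each edge contributes the risk of one univariate smoothing problem with radius $A_\ell$ on an interval of length about $L_\ell$. Up to constants depending on $r$ and $M$, the factor $V$ is as follows.

| Depth | Order of $V$ |
|---|---|
| $D=1$ | $d$ |
| $D=2$ | $dQ$ |
| $D=3$ | $dQ^{1+2\beta}+d^{1-\beta}Q^2$ |
| $D\ge4$ | $(MQ)^{2\beta(D-2)}\big(dQ+d^{1-\beta}Q^{2-2\beta}+Q^{3-5\beta}\big)$ |

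As in [1], $d_H(g,g')$ is the Hellinger distance between the laws of $(X,Y,\Delta)$ under $g$ and $g'$, with the convention $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. **Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $M_0$.**

**Assumptions**

- (C1) $T$ and $C$ are independent given $X$.
- (C2) The conditional hazard on $[0,1]$ is $e^{g^*}$, with $\|g^*\|_\infty\le M_0$.
- (C3) $g^*\in\mathcal F$.
- (C4) The estimator $\hat g_n\in\mathcal G_J$ is measurable, and $\mathcal L_n(\hat g_n)\ge\sup_{\mathcal G_J}\mathcal L_n-\eta_n$ for a deterministic $\eta_n\ge0$.

The law of $X$ and the conditional law of $C$ are arbitrary. Put $J_n=\lceil m\sqrt n\sum_\ell E_\ell A_\ell L_\ell\rceil$.

**Theorem 1 (Finite-sample Hellinger rate).** *Assume (C1), (C2) and (C4). For all $n,d,Q,D,M,J$ and $s>0$, with probability at least $1-e^{-s}$,*

$$
d_H^2(\hat g_n,g^*)\lesssim\rho_n+\inf_{g\in\mathcal G_J}\|g-g^*\|_\infty^2+\eta_n+\frac sn. \tag{3}
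$$

*If also (C3) holds, $J\ge J_n$ and $\eta_n\le\rho_n$, then*

$$
\mathbb E\,d_H^2(\hat g_n,g^*)\lesssim\min\{1,\rho_n\}.
$$

For a class $\mathcal A$, let $R_n(\mathcal A)=\inf_{\hat g}\sup\mathbb E\,d_H^2(\hat g,g^*)$. The infimum is over all estimators. The supremum is over $g^*\in\mathcal A$ and all covariate and censoring laws satisfying (C1).

**Theorem 2 (Minimax rate).** *For all $n,d,D,M$ and all $Q\le2^d$,*

$$
R_n(\mathcal F)\asymp\min\{1,\rho_n\},\qquad R_n(\mathcal F^\circ)\gtrsim\min\{1/E,\rho_n\}.
$$

*In particular, $R_n(\mathcal F^\circ)\asymp\rho_n$ once $n\ge(EV)^{1+1/(2r)}$. The lower bounds hold even when $P_X$ is known and $C\equiv1$.*

**Corollary 1 (Fixed width and depth).**

*(a) Let the model assumptions of [1] hold with a fixed architecture. Take $M$ in (1) to be a sufficiently large constant, $J\asymp n^{1/(2r+1)}$ as in [1], and $\eta_n=O(n^{-2r/(2r+1)})$. Then $d_H(\hat g_n,g^*)=O_P(n^{-r/(2r+1)})$.*

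*(b) Fix $Q$, $M$ and $D\ge2$, and allow constants to depend on them. For all $n$ and $d$,*

$$
R_n(\mathcal F^\circ)\asymp\min\{1,\ d\,n^{-2r/(2r+1)}\}.
$$

By (b), uniformly consistent estimation over such a class is possible exactly when $d=o(n^{2r/(2r+1)})$.

**Corollary 2 (Log-hazard and survival rates).** *Let $\|f\|_{L^2}^2=\mathbb E\int_0^\tau f(X,t)^2dt$, and suppose that $\mathbb P(C\ge\tau\mid X)\ge c_0>0$. Under all the hypotheses of Theorem 1,*

$$
\mathbb E\|\hat g_n-g^*\|_{L^2}^2+\mathbb E\|S_{\hat g_n}-S_{g^*}\|_{L^2}^2\lesssim\rho_n/c_0 .
$$

**Corollary 3 (Adaptation).** *There is a penalised B-spline KAN likelihood estimator $\tilde g_n$, depending only on the data and $M_0$, such that $\mathbb E\,d_H^2(\tilde g_n,g^*)\lesssim\min\{1,\rho_n\}$ for every $(r,Q,D,M)$ for which (C1)-(C3) hold.*

**Proof outline.** Appendix A derives these results from four propositions.

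1. *Approximation bound.* The constrained splines lie in $\mathcal F$ and approximate it without increasing $M$. A constant-factor increase in $M$ would cost a factor exponential in $D$.
2. *Uniform entropy bound.* Every node receives an independent random precision level, and every edge is stored at the sum of the levels of its endpoints. A randomised telescoping sum then makes the errors in a layer conditionally independent and centred. They accumulate as $\sqrt{E_\ell}$ instead of $E_\ell$, while the expected description length grows only by a constant factor. This replaces a factor $E_\ell^{1+\beta}$ in the risk by the factor $E_\ell$ in (2).
3. *Likelihood deviation bound.* Standard localisation converts the entropy bound into a uniform bound on the likelihood process.
4. *Packing bound.* We vary a constant fraction of the edges in the dominant layer. The earlier layers spread and decorrelate their arguments, and the later layers amplify their effect.

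## 5 Related Work

**Deep survival analysis.** Convergence rates for neural survival models include [5, 6]. Yara and Terada [7] treat compositional intensity functions and obtain minimax rates up to logarithms. The KAN hazard model, the loss $d_H$ and the theorem that we improve are from [1].

**Kolmogorov-Arnold Network estimation guarantees.** The closest earlier result is that of Horowitz and Mammen [3]. For $r\ge2$, they use penalised least squares to estimate a fixed tree of univariate functions at a rate without logarithms. The idea of avoiding the logarithm by controlling the smoothness of the edges is theirs, and Corollary 1(a) is its analogue for censored data. Liu, Chatzi and Lai [8] prove an adaptive upper bound $(\log n/n)^{2r/(2r+1)}$ and a lower bound $n^{-2r/(2r+1)}$ for a fixed two-layer KAN. General composition classes are studied in [9, 10], and Zhang and Zhou [11] give norm-based covering bounds for KANs. For additive regression, which corresponds to $D=1$, rates linear in the number of components are known under independence or incoherence of the covariates [12, 13]. We know of no earlier matching bounds in dimension, width and depth for deep KANs.

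**Randomised approximation.** Building covers by random sampling goes back to Maurey, and has been applied to deep networks in [11, 14]. The randomised telescoping sum of Lemma 1 is the debiasing device of McLeish [15] and Rhee and Glynn [16]. What we add is the assignment of levels to nodes and edges that allows it to be nested through a network with shared nodes, with constants free of the depth.

## 6 Conclusion

For $Q\le2^d$, the minimax squared Hellinger risk over clipped KAN log-hazards is of the order of a sum of univariate risks, one per edge, capped at one. Constrained spline likelihood attains it. The exponent of $n$ is free of the dimension, but the risk grows linearly in $d$ for a fixed hidden architecture, polynomially in the width, and exponentially in the depth.

**Limitations.** We do not claim sharpness for $Q>2^d$. For the unclipped class $\mathcal F^\circ$, the bounds need not match when $\rho_n>1/E$, except in the setting of Corollary 1(b). The lower bounds use dependent covariates, and particular covariate laws may be easier. The upper bounds concern near-maximisers of the exact likelihood under (1). They do not cover the sieve of [1] without these constraints, or the convergence of gradient training. We report no experiments.

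## A Proofs

### A.1 Notation

We write $P$ for the true law of an observation, $\mathbb P_n$ for the empirical law, and $\mathcal N(\varepsilon,\mathcal A,\|\cdot\|)$ for a covering number. Put

$$
K_\ell=E_\ell L_\ell\big(A_\ell\sqrt{E_\ell}\big)^{1/r},\qquad K=\max_\ell K_\ell .
$$

The $\ell$th term of $V$ equals $K_\ell^{2r/(2r+1)}$. For $3\le\ell<D$ we have $E_{\ell+1}\le E_\ell$, $L_{\ell+1}=L_\ell$ and $A_{\ell+1}\le A_\ell/2$. Hence $K$ is attained at some $\ell\le3$, and

$$
K_\ell\le2^{-(\ell-3)/r}K,\qquad \rho_n\asymp(K/n)^{2r/(2r+1)},\qquad n\rho_n\ge V\ge1. \tag{4}
$$

### A.2 Setup

Under (C1), the law of an observation with log-hazard $g$ has density $e^{\zeta_g}$ with respect to

$$
P_X(dx)\big\{\mathbb 1_{\Delta=1}\,\mathbb P(C\ge y\mid x)\,dy+\mathbb 1_{\Delta=0}\,\mathbb P(C\in dy\mid x)\big\}.
$$

It follows that $\mathbb E[\Delta f(X,Y)]=\mathbb E\int_0^Yf(X,t)e^{g^*(X,t)}dt$ for bounded $f$. The Kullback-Leibler divergence from the truth is therefore

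$$
\mathrm{KL}(g)=P(\zeta_{g^*}-\zeta_g)=\mathbb E\int_0^Y\big\{e^g-e^{g^*}-e^{g^*}(g-g^*)\big\}(X,t)\,dt .
$$

Put $\|f\|_*^2=\mathbb E\int_0^Yf(X,t)^2dt$. For $\|g\|_\infty\le M_0$, Taylor's theorem and Cauchy-Schwarz give

$$
\tfrac12e^{-M_0}\|g-g^*\|_*^2\le\mathrm{KL}(g)\le\tfrac12e^{M_0}\|g-g^*\|_*^2,
\qquad P(\zeta_g-\zeta_{g^*})^2\le4e^{2M_0}\|g-g^*\|_*^2. \tag{5}
$$

Also $d_H^2(g,g^*)\le\mathrm{KL}(g)$. We use the following published results.

**(F1)** [17]. For every $\delta>0$, the unit ball of $W^{r,\infty}[0,1]$ has sup-norm entropy at most $C_r\delta^{-1/r}$ at scale $\delta$.

**(F2)** [18, Thm. 2.1]. Let $\mathcal H$ be separable in sup-norm, with $|f|\le1$ and $Pf^2<\delta^2<1$ for all $f\in\mathcal H$. Put $\mathcal J=\sup_R\int_0^\delta\sqrt{1+\log\mathcal N(\varepsilon,\mathcal H,L^2(R))}\,d\varepsilon$, where $R$ ranges over finitely supported laws. Then $\mathbb E\sup_{\mathcal H}|(\mathbb P_n-P)f|$ is at most a universal multiple of $\mathcal J/\sqrt n+\mathcal J^2/(n\delta^2)$.

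**(F3)** [19]. Let $Z=\sup_{\mathcal H}|(\mathbb P_n-P)f|$ for a separable class with $|f-Pf|\le b$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-t}$, we have $Z\le2\mathbb EZ+\sigma\sqrt{2t/n}+4bt/(3n)$.

**(F4)** [20, Cor. 2.4]. Let $\theta$ be uniform on $\{\pm1\}^p$, and let $\Pi$ be an orthogonal projection of rank $p'$. For every $y$, $\mathbb P(|\Pi\theta-y|<\sqrt{p'}/2)\le2e^{-cp'}$, where $c>0$ is universal.

**(F5)** Fano's inequality [21, Ch. 2]. If $S$ laws have pairwise Kullback-Leibler divergences at most $\kappa$, then every test among them has average error at least $1-(\kappa+\log2)/\log S$.

### A.3 Propositions

In Propositions 2 and 4 and their proofs, constants depend on $r$ alone.

**Proposition 1 (Approximation bound).** *We have $\mathcal G_J\subseteq\mathcal F$. For every $f\in\mathcal K$,*

$$
\inf_{g\in\mathcal G_J}\|g-[f]\|_\infty\le m\sum_\ell E_\ell A_\ell h_\ell .
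$$

*There is a constant $C_m$, depending only on $m$, such that the right side may be replaced by $\sum_\ell E_\ell A_\ell h_\ell^r$ if the edges of $f$ have norm at most $M/C_m$.*

**Proposition 2 (Uniform entropy bound).** *For every probability measure $R$ on $\mathcal Z$ and every $\varepsilon\in(0,1]$,*

$$
\log\mathcal N(\varepsilon,\mathcal K,L^2(R))\lesssim K\varepsilon^{-1/r}.
$$

**Proposition 3 (Likelihood deviation bound).** *Assume (C1) and (C2). There are $C_1=C_1(r,M_0)$ and $C_2=C_2(M_0)$ such that, for each $s>0$, with probability at least $1-e^{-s}$,*

$$
|(\mathbb P_n-P)(\zeta_g-\zeta_{g^*})|\le\tfrac12\mathrm{KL}(g)+C_1\rho_n+C_2s/n\qquad\text{for all }g\in\mathcal F .
$$

**Proposition 4 (Packing bound).** *There is $\varepsilon_0=\varepsilon_0(r)\in(0,1]$ with the following property. If $Q\le2^d$ and $0<\varepsilon\le\varepsilon_0$, there are a law $P_X$ and a finite set $\mathcal S\subseteq\mathcal K$ with $|\mathcal S|\ge16$ and $\log|\mathcal S|\gtrsim K\varepsilon^{-1/r}$, such that for distinct $f,f'\in\mathcal S$,*

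$$
\|f\|_{L^2(P_X)}\le2\varepsilon,\qquad\|f\|_\infty\le\sqrt E\,\varepsilon,\qquad\|[f]-[f']\|_{L^2(P_X)}\ge\varepsilon/30 .
$$

*These networks do not depend on $t$, and their edges satisfy the norm bound on all of $\mathbb R$.*

### A.4 Proofs of the theorems and corollaries

**Proof of Theorem 1.**

*Step 1 - Oracle inequality.* Put $u=C_1\rho_n+C_2s/n$. On the event of Proposition 3, every $g\in\mathcal G_J$ satisfies

$$
-\tfrac12\mathrm{KL}(\hat g_n)+u\ \ge\ \mathcal L_n(\hat g_n)-\mathcal L_n(g^*)\ \ge\ \mathcal L_n(g)-\mathcal L_n(g^*)-\eta_n\ \ge\ -\tfrac32\mathrm{KL}(g)-u-\eta_n .
$$

Thus $\mathrm{KL}(\hat g_n)\le3\mathrm{KL}(g)+4u+2\eta_n$. By (5), this proves (3), with $\mathrm{KL}(\hat g_n)$ in place of $d_H^2$.

*Step 2 - Risk bound.* Under (C3) and $J\ge J_n$, Proposition 1 and $h_\ell\le2L_\ell/J$ bound the infimum in (3) by $4/n\le4\rho_n$. Integrating over $s$ gives $\mathbb E\,\mathrm{KL}(\hat g_n)\lesssim\rho_n$. Finally, $d_H^2\le\min\{2,\mathrm{KL}\}$. ∎

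**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, take $C\equiv1$, the law $P_X$ of Proposition 4, and the log-hazards $[f]$ with $f\in\mathcal S$.

*Step 1 - Separation.* Keeping only the outcome $(Y,\Delta)=(1,0)$ in the Hellinger integral gives, for distinct $f,f'\in\mathcal S$,

$$
d_H([f],[f'])\ge\big\|\exp(-e^{[f]}/2)-\exp(-e^{[f']}/2)\big\|_{L^2(P_X)}\gtrsim\varepsilon .
$$

*Step 2 - Testing.* By (5), the pairwise divergences of the $n$-sample laws are at most $8e^{M_0}n\varepsilon^2$. By (4), this is at most $\frac14\log|\mathcal S|$ whenever $\varepsilon\le c\min\{1,\sqrt{\rho_n}\}$, for a small $c=c(r,M_0)\le\varepsilon_0$. Then (F5) shows that every test has average error at least $1/2$. Applying this to the test that selects the hypothesis closest to $\hat g$ shows that every estimator has maximal risk $\gtrsim\varepsilon^2$.

*Step 3 - Choice of scale.* For $\mathcal F$, take $\varepsilon=c\min\{1,\sqrt{\rho_n}\}$. For $\mathcal F^\circ$, take $\varepsilon=c\min\{E^{-1/2},\sqrt{\rho_n}\}$. In the second case $\|f\|_\infty\le1$, so $[f]=f\in\mathcal F^\circ$. ∎

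**Proof of Corollary 1.** For (a), extend the true edges to $\mathbb R$ by Lemma 2(iii), and take $M$ at least $C_m$ times their norms. The second bound of Proposition 1 is then $O(J^{-r})$, and (3) applies.

For (b), we have $V\asymp d$, which gives the upper bound. For the lower bound, apply Proposition 4 with width one. These networks embed in width $Q$ by adding zero edges. Since $D\ge2$, their output is the value of a single edge, so $f/M\in\mathcal F^\circ$ for $f\in\mathcal S$. Clipping is a contraction, so the functions $f/M$ are $\varepsilon/(30M)$-separated. Steps 1 and 2 of the preceding proof apply to them. ∎

**Proof of Corollary 2.** For $t\le\tau$ we have $\mathbb P(Y\ge t\mid X)\ge c_0\exp(-e^{M_0})$. By (5), $\|\hat g_n-g^*\|_{L^2}^2\lesssim\mathrm{KL}(\hat g_n)/c_0$. Also $|S_g-S_{g^*}|(t\mid x)\le e^{M_0}\int_0^t|g-g^*|(x,u)\,du$. Now use $\mathbb E\,\mathrm{KL}(\hat g_n)\lesssim\rho_n$. ∎

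**Proof of Corollary 3.** We use weighted model selection as in [22]. Index the models by $\mathbf a=(r,Q,D,j)$, with $j\ge1$ and $M=2+j/D$. Let $\mathcal G_{\mathbf a}$ be the corresponding sieve with $m=r+1$ and $J=J_n$. Set

$$
w(\mathbf a)=2\log(16rQDj),\qquad\mathrm{pen}(\mathbf a)=C_1(r,M_0)\rho_n(\mathbf a)+C_2w(\mathbf a)/n .
$$

Let $\tilde g_n$ maximise $\mathcal L_n(g)-\mathrm{pen}(\mathbf a)$ over all $\mathbf a$ and $g\in\mathcal G_{\mathbf a}$. The likelihood is uniformly bounded, so only finitely many compact coefficient sets compete, and a measurable maximiser exists.

Since $\sum_{\mathbf a}e^{-w(\mathbf a)}\le1$, Proposition 3 holds for all models at once, with $s+w(\mathbf a)$ in place of $s$, with probability at least $1-e^{-s}$. Repeat Step 1 of the proof of Theorem 1. The penalty of the selected model cancels its deviation term, which leaves

$$
\mathrm{KL}(\tilde g_n)\le3\mathrm{KL}(g)+4\,\mathrm{pen}(\mathbf a)+4C_2s/n\qquad\text{for all }\mathbf a\text{ and }g\in\mathcal G_{\mathbf a}.
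$$

From $V\ge QM^{2\beta D}$ and $j\le DM$ we get $w(\mathbf a)\lesssim V$. Hence $\mathrm{pen}(\mathbf a)\lesssim\rho_n(\mathbf a)$.

It remains to round the true $M$ up to a grid value $M'\le M+1/D$. This multiplies $V$ by at most $(1+1/(2D))^{2\beta(D+r)}\le e$. Multiplying all hidden nodes by $M'/M$, and rescaling the edges accordingly, shows that $g^*$ belongs to the class with parameter $M'$. Conclude as in Step 2 of the proof of Theorem 1. ∎

### A.5 Proofs of propositions

**Proof of Proposition 1.** On $I_\ell$, the $s$th derivative of the spline in (1) is a B-spline expansion of order $m-s$ with coefficients $h_\ell^{-s}\nabla^s\theta_k$. B-splines are nonnegative and sum to one, so the edge lies in $\mathcal W_\ell$. Hence $\mathcal G_J\subseteq\mathcal F$.

Write $I_\ell=[a,b]$ and $h=h_\ell$. Given $\varphi\in\mathcal W_\ell$, set

$$
\theta_k=\varphi(t_k),\qquad t_k=a+\frac{(k+m-1)(b-a)}{J+m-2}.
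$$

The points $t_k$ lie in $I_\ell$ and have a common spacing of at most $h$, so the constraints (1) hold. The quantity $t_k-a-kh$ is affine in $k$, with end values $(m-1)h$ and $h$. Thus $t_k$ lies in the support of the $k$th B-spline, and the spline is within $Mmh$ of $\varphi$. Replacing the edges one at a time gives the first bound.

For the second bound, let $p$ be a polynomial of degree less than $m$. The coefficient of $B_m$ in its cardinal B-spline expansion is linear in $p$, so it equals $\sum_{i=0}^{m-1}\lambda_ip(i)$ for fixed numbers $\lambda_i$. Extend $\varphi$ by Lemma 2(iii), and put $\theta_k=\sum_i\lambda_i\varphi(a+(k+i)h)$. This rule is local and bounded in sup-norm, and by shift invariance it reproduces polynomials of degree less than $m$. For $C_m$ large enough, the constraints (1) hold and Taylor's theorem bounds the error by $Mh^r$. Sum over the edges as before. ∎

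**Proof of Proposition 2.** Extend every member of $\mathcal W_\ell$ by constants on both sides of $I_\ell$. The extensions are $M$-Lipschitz on $\mathbb R$, and the networks are unchanged. We label nodes by single indices, and write $\varphi_{ij}$ for the edge from $i$ to $j$.

*Step 1 - Nets and levels.* Put

$$
\delta_\ell=\frac{\varepsilon}{1200\,\ell^2A_\ell\sqrt{E_\ell}}\le1 .
$$

Cover $I_\ell$ by at most $3L_\ell$ unit subintervals and apply (F1) on each. For every integer $s\ge0$, this gives a sup-norm net of $\mathcal W_\ell$ with radius $M\delta_\ell2^{-s}$, centres in $\mathcal W_\ell$, and log-cardinality

$$
\lesssim L_\ell\,\delta_\ell^{-1/r}2^{s/r}. \tag{6}
$$

Let $\varphi^{[s]}$ be a centre nearest to $\varphi$.

Give each node $i$ other than the output an independent level $\kappa_i$, with $\mathbb P(\kappa_i\ge k)=2^{-3k/2}$ for integers $k\ge0$. Give the output level zero. For a real sequence $(a_k)_{k\ge0}$, define

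$$
\mathsf D_\kappa(a)=a_0+\sum_{k=1}^\kappa2^{3k/2}(a_k-a_{k-1}).
$$

In Steps 2-4, $\|\cdot\|_2$ is the root mean square over the levels.

*Step 2 - Random approximant.* Fix $f\in\mathcal K$, a representation of $f$, and an input $z\in\mathcal Z$. Let $z_j$ be the exact value of node $j$. We define $y_{j,s}$ for $s\in\{0,1,\dots,\infty\}$. At input nodes, $y_{j,s}=z_j$. At other nodes,

$$
y_{j,s}=\sum_i\mathsf D_{\kappa_i}\Big(\big(\varphi_{ij}^{[s+k]}(y_{i,k})\big)_{k\ge0}\Big),\qquad
y_{j,\infty}=\sum_i\mathsf D_{\kappa_i}\Big(\big(\varphi_{ij}(y_{i,k})\big)_{k\ge0}\Big),
$$

where $i$ runs over the preceding layer. Let $\tilde f(z)$ be $y_{j,0}$ at the output node. Induction over the layers gives two properties.

- (P1) If $j$ is in layer $\ell$, then each $y_{j,s}$ depends only on the levels in layers before $\ell$.
- (P2) The functions $z\mapsto y_{j,s}$ with $s\le\kappa_j$, including $\tilde f$, are determined by the levels and by the centres $\varphi_{ii'}^{[t]}$ with $t\le\kappa_i+\kappa_{i'}$, taken over all edges $(i,i')$.

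*Step 3 - Error from the incoming edges.* Let $j$ be in layer $\ell\ge1$. By linearity,

$$
y_{j,s}-y_{j,\infty}=\sum_i\mathsf D_{\kappa_i}(b^i),\qquad 
b^i_k=\big(\varphi_{ij}^{[s+k]}-\varphi_{ij}\big)(y_{i,k}),\qquad|b^i_k|\le M\delta_\ell2^{-s-k}.
$$

Condition on the levels in layers before $\ell-1$. By (P1), the sequences $b^i$ are then fixed, so the summands are independent. By Lemma 1 they are centred. Since $3\sum_{k\ge0}2^{-k/4}<19$, the same lemma gives

$$
\|y_{j,s}-y_{j,\infty}\|_2\le\sigma_\ell2^{-s},\qquad\sigma_\ell=19M\delta_\ell\sqrt{d_{\ell-1}}. \tag{7}
$$

*Step 4 - Propagation.* Let $e_\ell$ be the maximum of $\|y_{j,\infty}-z_j\|_2$ over layer $\ell$. Then $e_1=0$. For $j$ in layer $\ell+1$, write

$$
y_{j,\infty}-z_j=\sum_i\big\{\varphi_{ij}(y_{i,\infty})-\varphi_{ij}(z_i)\big\}+\sum_i\xi_i,
\qquad\xi_i=\mathsf D_{\kappa_i}\big((\varphi_{ij}(y_{i,k}))_k\big)-\varphi_{ij}(y_{i,\infty}).
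$$

The first sum has norm at most $Md_\ell e_\ell$.

For the second, put $W_i=\sum_k2^{3k/4}|y_{i,k}-y_{i,\infty}|$. By (7), $3\|W_i\|_2\le19\sigma_\ell$, so $W_i$ is almost surely finite. Condition on the levels in layers before $\ell$. By (P1) and Lemma 1, the $\xi_i$ are then independent and centred, with second moments at most $9M^2W_i^2$. Therefore

$$
e_{\ell+1}\le Md_\ell e_\ell+19M\sqrt{d_\ell}\,\sigma_\ell=Md_\ell e_\ell+361M^2\sqrt{E_\ell}\,\delta_\ell .
$$

Solving this recursion gives, for every $z\in\mathcal Z$,

$$
\|\tilde f(z)-f(z)\|_2\le e_D+\sigma_D\le361\sum_{\ell=1}^DA_\ell\sqrt{E_\ell}\,\delta_\ell\le\varepsilon/2. \tag{8}
$$

*Step 5 - Counting.* Define the cost of a level assignment $\kappa$ by

$$
H(\kappa)=\sum_{\ell=1}^D\ \sum_{(i,j)\text{ in layer }\ell}L_\ell\,\delta_\ell^{-1/r}\,2^{(\kappa_i+\kappa_j)/r}.
$$

We have $\mathbb E2^{\kappa_i/r}\le\sum_k2^{-k/2}<4$. By independence and (4),

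$$
\bar H:=\mathbb EH(\kappa)\lesssim\varepsilon^{-1/r}\sum_\ell\ell^{2/r}K_\ell\lesssim K\varepsilon^{-1/r}.
$$

By (8), Fubini's theorem and Markov's inequality, $\|\tilde f-f\|_{L^2(R)}>\varepsilon$ has probability at most $1/4$. The event $H(\kappa)>2\bar H$ has probability at most $1/2$. So every $f\in\mathcal K$ is within $\varepsilon$ of an approximant whose cost is at most $2\bar H$.

We count these approximants. Each node other than the output has an outgoing edge, $L_\ell\delta_\ell^{-1/r}\ge1$, and $1+k\le2r\,2^{k/r}$. Summing over these nodes gives $\sum_i(1+\kappa_i)\le4r\bar H$. At most $2^{4r\bar H}$ assignments satisfy this inequality. For each assignment, (P2) and (6) show that the number of possible functions $\tilde f$ has logarithm $\lesssim H(\kappa)\le2\bar H$. The cover therefore has log-cardinality $\lesssim\bar H$. ∎

**Proof of Proposition 3.** Put $b=4M_0+2e^{M_0}$, so that $|\zeta_g-\zeta_{g^*}|\le b/2$. Taking $C_1\ge b$, we may assume $\rho_n\le1$.

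Given a law $R$ for $(X,Y,\Delta)$, let $R'$ be the equal mixture of the law of $(X,Y)$ and of $R_X\otimes\mathrm{Leb}_{[0,1]}$. For $g,g'$ bounded by $M_0$,

$$
\|\zeta_g-\zeta_{g'}\|_{L^2(R)}\le2e^{M_0}\|g-g'\|_{L^2(R')}.
$$

Clipping the centres in Proposition 2 shows that $\{(\zeta_g-\zeta_{g^*})/b:g\in\mathcal F\}$ has $L^2(R)$ entropy $\lesssim K\varepsilon^{-1/r}$ for every $R$. This class is separable in sup-norm.

Let $Z(u)$ be the supremum of $|(\mathbb P_n-P)(\zeta_g-\zeta_{g^*})|$ over $g\in\mathcal F$ with $\mathrm{KL}(g)\le u$, or zero if there is no such $g$. By (5), these functions have second moment at most $8e^{3M_0}u$. For $u\ge\rho_n$, apply (F2) with $\delta=\min\{3e^{3M_0/2}\sqrt u/b,\,3/4\}$. Then $\sqrt{\rho_n}\lesssim\delta\lesssim\sqrt u$ and $\mathcal J\lesssim\sqrt K\,\delta^{1-1/(2r)}$. By (4),

$$
\mathbb EZ(u)\lesssim\sqrt{K/n}\;\delta^{1-1/(2r)}+(K/n)\,\delta^{-1/r}\lesssim\sqrt{\rho_nu}.
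$$

Now apply (F3) with $t=cnu$, where $c=c(M_0)$ is small. For $C_1$ large,

$$
\mathbb P(Z(u)>u/4)\le e^{-cnu}\qquad\text{for }u\ge C_1\rho_n .
$$

Put $C_2=1/c$ and $u_j=2^j(C_1\rho_n+C_2s/n)$ for $j\ge0$. Since $n\rho_n\ge1$, we can enlarge $C_1$ so that $\sum_je^{-cnu_j}\le e^{-s}$. Suppose that $Z(u_j)\le u_j/4$ for all $j$. Given $g$, take the least $j$ with $\mathrm{KL}(g)\le u_j$. The deviation at $g$ is then at most $u_j/4\le\max\{u_0/4,\mathrm{KL}(g)/2\}$. ∎

**Proof of Proposition 4.** Fix $\ell\le3$ with $K_\ell=K$. Let $c_1$ and $\iota$ be as in Lemma 2. Edges that are not mentioned are zero. Put

$$
Q_0=\max\{1,\lfloor Q/4\rfloor\}\ge Q/8,\qquad k=\lceil\log_8Q_0\rceil .
$$

If $Q_0\ge2$, then $Q_0\le2^{d-2}$, so $k\le\lceil(d-2)/3\rceil\le d/3$. Otherwise $k=0$. Divide the covariates into $k$ *gate* coordinates, $k$ *shift* coordinates and $d'=d-2k\ge d_0/6$ *position* coordinates.

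Let $q=d'$ if $\ell=1$, and $q=Q_0$ otherwise. Let $q'=1$ if $\ell=D$, and $q'=Q_0$ otherwise. Then $E_\ell/64\le qq'\le E_\ell$. We shall vary $qq'$ univariate functions in layer $\ell$.

*Step 1 - Gates.* Let the gate coordinates be independent and uniform on $\{0,\frac18,\dots,\frac78\}$, and independent of the other coordinates. They encode a vector $\mathbf b$ of $3k$ fair bits. Choose distinct $\xi_1=0,\xi_2,\dots,\xi_{q'}\in\{0,1\}^{3k}$, and put $G_j=\langle\xi_j,\mathbf b\rangle$. The signs $(-1)^{G_j}$ are orthonormal.

By Lemma 2(i), a sum of first-layer edges can equal $\alpha_1G_j$ almost surely, where $\alpha_1=c_18^{-r}/3$. By the same lemma, one edge can map $\alpha_sG$ to $\alpha_{s+1}(G\bmod2)$ for all integers $G$, where $\alpha_{s+1}=c_1\alpha_s^r$. Put $\alpha=\alpha_\ell$. Using one node per gate in each of the layers $1,\dots,\ell-1$, we obtain sums $w_j$ of layer-$\ell$ edges such that

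$$
\cos(\pi w_j/\alpha)=(-1)^{G_j}\quad\text{almost surely}.
$$

If $q'=1$, we take $w_1=0$ and use no gate nodes.

Let $\psi(u)=(\alpha/\pi)^r\sin(\pi u/\alpha)$, which has norm at most one. Put $c_2=\psi'(0)$ if $\ell<D$, and $c_2=1$ if $\ell=D$. In both cases $c_2\asymp1$.

*Step 2 - Arguments of the varying edges.* For $\ell=1,2,3$ respectively, put $\Lambda=1$, $c_1Md'$, $c_1^2MQ_0$. Then $\Lambda\gtrsim L_\ell\ge1$. Let

$$
h_0=\Big(\frac{\varepsilon}{c_1c_2A_\ell\sqrt{qq'}}\Big)^{1/r},
$$

let $N$ be the largest even integer not exceeding $\Lambda/h_0$, and set $h=\Lambda/N$. By choosing $\varepsilon_0(r)$ small, we make $N$ as large and $h$ as small as needed, with $h_0\le h\le2h_0$. For $\ell\ge2$ we can also make $kh$ small, because $q=Q_0$ and $k\lesssim Q_0^{1/(2r)}$. Moreover,

$$
p:=qq'N\gtrsim K\varepsilon^{-1/r}. \tag{9}
$$

Let $U$ be uniform on $\{0,\dots,N-1\}$. We arrange for $q$ nodes of layer $\ell-1$ to satisfy

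$$
z_i=h(U+\tau_i)\quad\text{almost surely},\qquad i=1,\dots,q,
$$

where the $\tau_i$ are integer-valued, and $U$, $(\tau_i)$ and $\mathbf b$ are independent.

For $\ell=1$, let the $\tau_i$ be independent fair bits, and let the position coordinates be $(U+\tau_i)/N$. Set the shift coordinates to zero.

For $\ell\ge2$, let all position coordinates equal $U/N$. Let the $s$th shift coordinate be $\sum_{t=1}^{256}2^{-t}b_{s,t}$, where the $b_{s,t}$ are new independent fair bits. Choose words $\gamma_1,\dots,\gamma_q\in\{1,\dots,256\}^k$ at pairwise Hamming distance at least $k/2$. Greedy selection achieves this, since each chosen word excludes at most $2^k256^{k/2}=32^k$ words and $q\le8^k$. Set $\tau_i=\sum_{s=1}^kb_{s,\gamma_i(s)}$.

- If $\ell=2$, edges $M\iota$ from the position coordinates sum to $hU$. Edges from the shift coordinates supply $h\tau_i$, by Lemma 2(i) with mesh $2^{-256}$.
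- If $\ell=3$, let the first layer contain $Q_0$ nodes equal to $\iota(U/N)$, and $q$ nodes equal to $h\tau_i/c_1\in[0,1]$, the latter again by Lemma 2(i). Edges $M\iota$ from the former sum to $hU$. An edge $\iota$ from the $i$th of the latter supplies $h\tau_i$.

When $\ell\ge2$ and $k=0$, we have $\tau_1=0$ and use no shift nodes.

*Step 3 - The networks.* Index $\theta\in\{\pm1\}^p$ by $i\le q$, $j\le q'$ and $\nu\in\mathbb Z/N\mathbb Z$. Put

$$
a=\frac{M\varepsilon}{c_2A_\ell\sqrt{qq'}}\le c_1Mh^r .
$$

Lemma 2(i) gives edges $\varphi_{ij}$ of norm at most $M$, with $|\varphi_{ij}|\le a$ and $\varphi_{ij}(\nu h)=a\theta_{i,j,\nu}$ for all integers $\nu$. Let $u_j=\sum_i\varphi_{ij}(z_i)$.

If $\ell=D$, set $f_\theta=u_1$.

If $\ell<D$, place the nodes $w_j+u_j$ and $w_j-u_j$ in layer $\ell$. Join them to every node of layer $\ell+1$ by the edges $M\psi/2$ and $-M\psi/2$ respectively. When $q'=1$, use instead the single node $u_1$ with edges $M\psi$. Every node of layer $\ell+1$ then equals

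$$
v=M\sum_{j=1}^{q'}\cos(\pi w_j/\alpha)\,\psi(u_j).
$$

Let all later edges be $M\sin$. The output $f_\theta$ is obtained from $v$ by $D-\ell-1$ applications of $u\mapsto MQ\sin u$.

The layers up to $\ell$ use at most $3Q_0\le Q$ nodes each if $Q_0\ge2$, and one node each if $Q_0=1$. Hence $f_\theta\in\mathcal K$.

*Step 4 - Linearisation.* For $y\in\mathbb R^p$, define

$$
\bar f_y=\frac{\varepsilon}{\sqrt{qq'}}\sum_{i,j}(-1)^{G_j}\,y_{i,j,U+\tau_i}.
$$

From now on, $\|\cdot\|$ is the $L^2(P_X)$ norm and $\mathbb E_\theta$ averages over uniform signs. We claim that

$$
\|f_\theta\|_\infty\le\sqrt E\,\varepsilon,\qquad\mathbb E_\theta\|f_\theta\|^2\le\varepsilon^2,\qquad\mathbb E_\theta\|[f_\theta]-\bar f_\theta\|^2\lesssim\varepsilon^6. \tag{10}
$$

At a point of the support of $P_X$, $\bar f_\theta/\varepsilon$ is a normalised sum of independent signs. So $\mathbb E_\theta\bar f_\theta^2=\varepsilon^2$ and $\mathbb E_\theta\bar f_\theta^6\le15\varepsilon^6$. Also $|[u]-u|\le|u|^3$, because $M_0\ge1$. If $\ell=D$, then $f_\theta=\bar f_\theta$ on the support and $|f_\theta|\le qa=\sqrt q\,\varepsilon$ everywhere, which proves (10).

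Let $\ell<D$. Put $\mu=MQ\ge2$ and $\Gamma=\mu^{D-\ell-1}=A_\ell/M^2$. Since $|\sin u|\le|u|$ and $|\psi(u)|\le c_2|u|$, we have on all of $\mathcal Z$

$$
|f_\theta|\le\Gamma|v|\le c_2\Gamma Mqq'a=\sqrt{qq'}\,\varepsilon .
$$

Telescoping the bound $|\sin u-u|\le|u|^3/6$ gives

$$
|f_\theta-\Gamma v|\le\frac{\Gamma|v|^3}{6}\sum_{0\le t<D-\ell-1}\mu^{2t}\le|\Gamma v|^3 .
$$

Hence $|[f_\theta]-\Gamma v|\le2|\Gamma v|^3$.

Fix a point of the support. There the $u_j$ are independent and symmetric under $\mathbb E_\theta$, and $\bar f_\theta=c_2\Gamma M\sum_j(-1)^{G_j}u_j$. Since $\psi$ is odd and $|\psi(u)|\le c_2|u|$, expanding the powers shows that each even moment of $\Gamma v$ is at most that of $\bar f_\theta$. Thus $\mathbb E_\theta(\Gamma v)^2\le\varepsilon^2$ and $\mathbb E_\theta(\Gamma v)^6\le15\varepsilon^6$. The variables $\psi(u_j)-c_2u_j$ are independent, centred and $\lesssim|u_j|^3$ in absolute value. Since $a\sqrt q\le\varepsilon/c_2$,

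$$
\mathbb E_\theta(\Gamma v-\bar f_\theta)^2\lesssim\Gamma^2M^2q'(a^2q)^3=(\varepsilon/c_2)^2(a^2q)^2\lesssim\varepsilon^6 .
$$

Integrating over $P_X$ proves (10).

*Step 5 - Non-degeneracy.* Let $\Omega$ be the set of frequencies $\omega\in\frac{2\pi}{N}\{0,\dots,N-1\}$ with $|\omega-\pi|\le1/8$. Since $N$ is even, $|\Omega|=2\lfloor N/(16\pi)\rfloor+1\ge N/51$.

For $\omega\in\Omega$, put $\varrho=|\cos(\omega/2)|\le1/16$. Let $\Sigma(\omega)$ be the matrix with entries $\mathbb Ee^{\mathrm i\omega(\tau_i-\tau_{i'})}$.

- If $\ell=1$, then $\Sigma(\omega)=(1-\varrho^2)I+\varrho^2\mathbf 1\mathbf 1^\top$.
- If $\ell\ge2$, the diagonal entries are one. Each row has fewer than $8^k$ other entries, equal to $\varrho^{2\,\mathrm{dist}(\gamma_i,\gamma_{i'})}\le16^{-k}$. Their sum is at most $1/2$.

In both cases $\Sigma(\omega)\succeq I/2$.

Write $y_{i,j,\nu}=N^{-1/2}\sum_\omega\hat y_{ij}(\omega)e^{\mathrm i\omega\nu}$. Let $\Pi$ keep only the frequencies in $\Omega$. As $\Omega$ is symmetric about $\pi$, the map $\Pi$ is a real orthogonal projection, of rank $p'\ge p/51$. Averaging first over the gates and then over $U$ gives

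$$
\|\bar f_y\|^2=\frac{\varepsilon^2}{p}\sum_j\sum_\omega\mathbb E\Big|\sum_i\hat y_{ij}(\omega)e^{\mathrm i\omega\tau_i}\Big|^2\ge\frac{\varepsilon^2}{2p}\,|\Pi y|^2. \tag{11}
$$

*Step 6 - Selection.* By (10) and Markov's inequality, at least half of the sign vectors satisfy both $\|f_\theta\|\le2\varepsilon$ and $\|[f_\theta]-\bar f_\theta\|\lesssim\varepsilon^3$. Among these, choose a maximal set $\Theta$ whose distinct members satisfy $|\Pi(\theta-\theta')|\ge\sqrt{p'}/2$. Maximality and (F4) give $|\Theta|\ge e^{cp'}/4$. Since $p\ge N$ is large, (9) yields $|\Theta|\ge16$ and $\log|\Theta|\gtrsim K\varepsilon^{-1/r}$.

By (11), distinct members satisfy $\|\bar f_\theta-\bar f_{\theta'}\|\ge\varepsilon/\sqrt{408}$. For small $\varepsilon_0$, it follows that $\|[f_\theta]-[f_{\theta'}]\|\ge\varepsilon/30$. Take $\mathcal S=\{f_\theta:\theta\in\Theta\}$. ∎

### A.6 Technical Lemmas

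**Lemma 1 (Randomised telescoping).** *Let $\mathbb P(\kappa\ge k)=2^{-3k/2}$ for integers $k\ge0$. If $W=\sum_{k\ge0}2^{3k/4}|a_k-a_\infty|$ is finite, then $\mathbb E\,\mathsf D_\kappa(a)=a_\infty$ and $\|\mathsf D_\kappa(a)-a_\infty\|_2\le3W$.*

*Proof.* Subtracting a constant sequence, we may take $a_\infty=0$. The variable $2^{3k/2}\mathbb 1\{\kappa\ge k\}$ has mean one and $L^2$ norm $2^{3k/4}$. Hence the series

$$
\mathsf D_\kappa(a)=a_0+\sum_{k\ge1}2^{3k/2}\mathbb 1\{\kappa\ge k\}(a_k-a_{k-1})
$$

converges absolutely in $L^2$, with norm at most $(1+2^{3/4})W\le3W$. Its mean telescopes to $\lim_ka_k=0$. ∎

**Lemma 2 (Interpolation and extension).** *Equip $W^{r,\infty}$ with the norm $\max_{s\le r}\|\varphi^{(s)}\|_\infty$. There is $c_1=c_1(r)\in(0,1]$ such that the following hold.*

*(i) If $0<h\le1$ and $|y_\nu|\le c_1h^r$ for all $\nu\in\mathbb Z$, then some $\varphi$ of norm at most one on $\mathbb R$ satisfies $\varphi(\nu h)=y_\nu$ and $\|\varphi\|_\infty=\sup_\nu|y_\nu|$.*

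*(ii) Some $\iota$ of norm at most one on $\mathbb R$ satisfies $\iota(u)=c_1u$ on $[0,1]$.*

*(iii) Every $W^{r,\infty}$ function on a compact interval extends to $\mathbb R$ with its norm multiplied by at most $1/c_1$.*

*Proof.* For (i), take $\varphi(u)=\sum_\nu y_\nu\chi(u/h-\nu)$, where $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)$ with $0\le\chi\le\chi(0)=1$. The summands have disjoint supports, so $\|\varphi^{(s)}\|_\infty\le c_1h^{r-s}\|\chi^{(s)}\|_\infty\le1$ for small $c_1$. For (ii), multiply $c_1u$ by a fixed smooth cutoff equal to one on $[0,1]$. For (iii), continue the function beyond each endpoint by its Taylor polynomial of degree $r-1$, multiplied by a fixed smooth cutoff that equals one near the endpoint and vanishes beyond distance one. ∎
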